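# Online learning with vector costs under arbitrary norms: the trade-off between dimension and number of actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning with vector costs, a learner repeatedly chooses among $n$ actions with $d$-dimensional costs, and the norm of its cumulative cost is compared with that of the best fixed mixture of actions. Polylogarithmic competitive ratios are known for symmetric norms. For an arbitrary monotone norm, a Euclidean approximation gives the ratio $O(\sqrt d)$, and approximation by supermodular norms cannot do better. We construct an algorithm with ratio $O(d^{1/4}\sqrt{\log n}\,\log^{3/2}d)$ for every monotone norm, and we prove matching lower bounds. With polynomially many actions, the optimal ratio is $\min\{n,d^{1/4}\}$ up to logarithmic factors. For all $n$, it is $\min\{n,\ d^{1/4}\sqrt{\log n},\ \sqrt d\}$ up to a factor $d^{o(1)}$. The same ratios hold with bandit feedback.

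## 1. Introduction

Since Hannan (1957), it has been known that a learner facing arbitrary scalar costs can asymptotically match the best fixed action. In scheduling and resource allocation, an action consumes several resources at once. Its cost is then a vector, and performance is measured by a norm of the cumulative cost. Kesselheim and Singla (2020) formalized this problem as *online learning with vector costs*. They showed that vanishing regret is impossible in general, and that the optimal competitive ratio for the $\ell_p$ norm on $\mathbb R^d$ is $\Theta(\min\{p,\log d\})$.

Many objectives are not $\ell_p$ norms. An example is the largest total load over a given family of groups of resources. Such objectives are monotone norms, whose unit balls may have exponentially many facets. This raises the question of which ratio can be guaranteed for *every* monotone norm. We answer it as a function of the dimension and of the number of actions.

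### 1.1. Related work

Kesselheim, Molinaro and Singla (2023) obtained the ratio $O(\log^2 d)$ for monotone symmetric norms, by approximating the norm with a function whose gradient is stable. The same authors (2024) introduced $p$-supermodular approximations, which give $O(\log d)$ for Orlicz norms.

They also identified a barrier. For some monotone norms, every $\alpha$-approximation by a $p$-supermodular norm has $\alpha p=\Omega(\sqrt d)$ (their Lemma 1.11). They asked for other ways of designing online packing and covering algorithms with guarantees independent of the number of facets. The posterior-matching analysis of load balancing by Kesselheim, Molinaro, Patton and Singla (2026, Theorem B.1) also assumes supermodularity. For vector costs under general monotone norms, the best bounds we are aware of are $O(\sqrt d)$, from the case $p=2$, and $\Omega(\log d)$, from the case $p=\infty$.

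Vanishing regret is possible in related models with more structured costs (Even-Dar et al., 2009) or a weaker benchmark (Azar et al., 2014).

Our upper bound uses the disambiguation theorem for partial concept classes of Alon, Hanneke, Holzman and Moran (2021), which extends the clique versus stable set separation of Yannakakis (1991). Other borrowed techniques are credited where they appear.

### 1.2. Contributions

- We give a deterministic algorithm with ratio $O(d^{1/4}\sqrt{\log n}\,\log^{3/2}d)$ for every monotone norm. This improves polynomially on $\sqrt d$ whenever $\log n\le d^{1/2-\Omega(1)}$. The algorithm does not replace the norm by a smoother one. It prices the coordinates on which it expects to pay costs that the benchmark will avoid. We make no claim of computational efficiency.
- We show that the exponent $1/4$ is optimal, already with $d^{1/4}$ actions.
- We show that the factor $\sqrt{\log n}$ is optimal up to $d^{o(1)}$ throughout the range $\log n\le\sqrt d$, as soon as $n\ge d^{1/4}$.

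### 1.3. Summary

Section 2 presents the model and the main result. Section 3 defines a class of pricing algorithms and proves a general guarantee. Section 4 derives the upper bound from it. Section 5 contains the lower bounds. Appendix A gathers standard proofs, and Appendix B treats bandit feedback.

### 1.4. Notation

Throughout, $d,n\ge2$, logarithms are in base 2, and
$$\lambda=\log n,\qquad \ell=\lceil\log(d+1)\rceil .$$
We write $[k]=\{1,\dots,k\}$, $\Delta_n$ for the simplex, $e_j$ for a basis vector, $\mathbf 1$ for the all-ones vector and $\mathbf 1_A$ for the indicator of $A$. The entries of a vector $x$ are $x(i)$. Inequalities, minima, products and positive parts $x_+$ of vectors are entrywise. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2. Online learning with vector costs

### 2.1. Model

The learner knows a norm $N$ on $\mathbb R^d$ which is *monotone*: $0\le x\le y$ implies $N(x)\le N(y)$. In round $t=1,\dots,T$:

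- the learner chooses $x_t\in\Delta_n$;
- a cost matrix $C_t\in[0,1]^{d\times n}$ is revealed, and the learner incurs $C_tx_t$.

We set
$$\mathrm{ALG}=N\Big(\sum_{t}C_tx_t\Big),\qquad \mathrm{OPT}=\min_{x\in\Delta_n}N\Big(\sum_tC_tx\Big).$$

**Definition 2.1.** A possibly randomized algorithm is *$\alpha$-competitive* if $\mathbb E[\mathrm{ALG}]\le\alpha\,\mathrm{OPT}+o(T)$, uniformly over cost sequences. We denote by $\rho(d,n)$ the supremum, over monotone norms, of the infimum of the achievable $\alpha$.

Clearly $\rho\ge1$. Moreover, $\rho$ is nondecreasing in both arguments, since one can duplicate actions and add unused coordinates.

**Theorem 2.2.** *Let $\psi=\min\{n,\ d^{1/4}\sqrt{\log n},\ \sqrt d\}$. There is an absolute constant $c$ such that*
$$2^{-c(\log d)^{2/3}}\,\psi\ \le\ \rho(d,n)\ \le\ c\,(\log d)^{3/2}\,\psi,
\qquad\text{and}\qquad
\rho(d,n)\ge\frac1c\min\Big\{n,\Big(\frac d{\log d}\Big)^{1/4}\Big\}.$$

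The upper bound follows from Proposition 2.5 and Theorem 4.2. The lower bounds are proved in Section 5.

### 2.2. Normalization

The three statements below are standard, and are proved in Appendix A. The first is a case of the factorization of Lozanovskii (1969).

**Proposition 2.3.** *After a positive rescaling of the coordinates, $\|x\|_1/d\le N(x)\le\|x\|_\infty$ for all $x\ge0$. The set*
$$K=\{u\ge0:\ \langle u,x\rangle\le N(x)\text{ for all }x\ge0\}$$
*then satisfies $N(x)=\max_{u\in K}\langle u,x\rangle$ for $x\ge0$, and $\|u\|_1\le1$ for $u\in K$.*

We use these coordinates for all upper bounds. For $\iota\in(0,1]$, the *$\iota$-restricted game* is the game with unknown horizon in which all cost entries lie in $[0,\iota]$ and $\mathrm{OPT}\le1$.

**Proposition 2.4.** *Suppose that, for some $\iota$, a deterministic algorithm guarantees $\mathrm{ALG}\le\alpha$ in the $\iota$-restricted game. Then a deterministic algorithm guarantees $\mathrm{ALG}\le4(\alpha+1)\mathrm{OPT}+\beta$ in the original game, with $\beta$ independent of $T$.*

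**Proposition 2.5.** $\rho(d,n)=O(\min\{\sqrt d,\ n\log n\})$.

## 3. A class of pricing algorithms

We work in the restricted game, and $x^*$ denotes an optimal mixture. We fix $\delta\in(0,1/96]$ and set $\varepsilon=\delta/(2d)$ and $\iota=\varepsilon/(\lambda d)$.

### 3.1. A slowly moving reference distribution

We first maintain a distribution which would have been good on the past and which moves little. The proof uses multiplicative weights (Littlestone and Warmuth, 1994). Similar corrections appear in robust estimation (Diakonikolas et al., 2016) and in positive body chasing (Bhattacharya et al., 2023).

**Lemma 3.1.** *Let $V_1,\dots,V_R$ be nonnegative $d\times n$ matrices whose columns have $\ell_1$ norm at most $d/(2\lambda)$. Let $L_r=\sum_{s\le r}V_s$, and assume $N(L_Rx^*)\le1$. One can choose $p_r\in\Delta_n$ as a function of $V_1,\dots,V_{r-1}$ so that*
$$N(L_{r-1}p_r)\le4,\qquad \sum_{r}\|(p_r-p_{r+1})_+\|_1\le6\lambda,\qquad \sum_{r}\|V_rp_r\|_1\le3d .$$

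*Proof.* An *update* with $y\in[0,1/2]^n$ replaces $p(j)$ by $p(j)(1-y(j))/(1-\langle y,p\rangle)$. It moves a mass of at most $\langle y,p\rangle$. We start from the uniform distribution. Every $p(j)$ stays at most 1, and $z\le-\ln(1-z)\le2z$ on $[0,1/2]$. Hence any sequence of updates satisfies
$$\sum\langle y,p\rangle\le\lambda+2\sum\langle y,x^*\rangle. \tag{1}$$

On receiving $V_r$, make one update with $y(j)=\frac\lambda d\|V_re_j\|_1$. Then, as long as $N(L_rp)>4$, choose $u\in K$ with $\langle u,L_rp\rangle>4$ and update with $y=\eta_rL_r^\top u$, where $\eta_r=1/(2\max_jN(L_re_j))$. The result is $p_{r+1}$.

Let $Y_1$ and $Y_2$ be the sums of $\langle y,p\rangle$ over the two kinds of updates. For the first kind, $\sum\langle y,x^*\rangle\le\frac\lambda d\|L_Rx^*\|_1\le\lambda$. For the second, $\langle y,x^*\rangle\le\eta_r\le\langle y,p\rangle/4$. Thus (1) gives $Y_1+Y_2/2\le3\lambda$. Each loop therefore terminates, $Y_1+Y_2\le6\lambda$, and $\frac\lambda d\sum_r\|V_rp_r\|_1=Y_1\le3\lambda$. ∎

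### 3.2. Steps and blocks

Rounds are grouped into *steps* $r=1,\dots,R$. Step $r$ uses the distribution $p_r$ of Lemma 3.1 and a price vector $\pi_r$ with
$$\tfrac\lambda d\mathbf 1\le\pi_r\le\lambda\mathbf 1. \tag{2}$$

Action $j$ is *open* while the sum of $\langle\pi_r,C_te_j\rangle$ over the previous rounds of the step is less than $\varepsilon$. The learner plays $p_r$ conditioned on the open actions. The step ends when these have $p_r$-mass at most $1/2$, or when the game ends.

Column $j$ of $V_r$ is the total cost of action $j$ over the rounds of the step in which it was open. We call $f_r=V_rp_r$ the *flow*. The learner's cost in the step is at most $2f_r$, so
$$\mathrm{ALG}\le2N\Big(\sum_rf_r\Big). \tag{3}$$
In one round, an action has priced cost at most $\lambda d\iota=\varepsilon$. Hence, for every $j$,
$$\langle\pi_r,V_re_j\rangle\le2\varepsilon,\qquad \|V_re_j\|_1\le\frac{2\varepsilon d}\lambda\le1,\qquad \langle\pi_r,f_r\rangle\ge\frac\varepsilon2\ \text{ if } r<R. \tag{4}$$
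Since $L_R\le\sum_tC_t$, the hypotheses of Lemma 3.1 hold.

For $s\le r$, let $z_{s,r}=V_s(p_s-p_r)_+$. This is the part of $f_s$ that has been *discarded* by step $r$. Let $b_r=L_rp_r=L_{r-1}p_r+f_r$. The remaining flow is always small:
$$f_s-z_{s,r}\ge0,\qquad\sum_{s\le r}(f_s-z_{s,r})\le b_r,\qquad N(b_r)\le5. \tag{5}$$

We measure time with the clock
$$\tau_r=\varepsilon(r-1)+\sum_{s<r}\|(p_s-p_{s+1})_+\|_1 .$$
A *block of length* $h\ge\varepsilon$ is the set of steps sharing a value of $\lfloor\tau_r/h\rfloor$. For such a block $W$, let $q_W$ be the sum of $(p_s-p_{s+1})_+$ over those $s$ with $s,s+1\in W$. Then
$$|W|\le2h/\varepsilon,\qquad\|q_W\|_1\le h,\qquad z_{s,r}\le V_sq_W\quad\text{for }s\le r\text{ in }W. \tag{6}$$
Blocks of length $\delta$ are called *phases*.

### 3.3. Definition and analysis of the algorithm

Prices are set by gamblers who bet that some of the flow will soon be discarded. This use of capital to test a sequence follows game-theoretic probability (Shafer and Vovk, 2001).

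**Definition 3.2.** A *test* is a rule which outputs a vector $g_r\in[0,1]^d$ before step $r$, knowing the past and $p_r$. It splits the steps into consecutive *segments*. A segment starting at $a$ ends at the first $r\ge a$ which is the last step of its phase or satisfies
$$D(a,r):=\sum_{s=a}^r\langle g_s,z_{s,r}\rangle\ge1 .$$
The *score* of the segment is $\min\{1,D(a,r)\}$. We denote by $S$ the total score of the test, and by $G=\sum_r\langle g_r,f_r\rangle$ its *exposure*.

Whether $r$ ends a segment is known once $p_{r+1}$ is computed. Step $R$ is the last step of its phase.

Let $\Phi$ be a finite family of tests, with positive initial capitals $w_0^\varphi$ of sum at most 1. Let $w^\varphi$ denote the current capital of $\varphi$. In step $r$, the algorithm proceeds as follows:
$$\begin{aligned}
&\text{compute}&&\pi_r=\tfrac\lambda d\mathbf 1+8\delta\textstyle\sum_{\varphi}w^\varphi g_r^\varphi\\
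&\text{play}&&\text{step $r$, and obtain $V_r$, $f_r$ and $p_{r+1}$}\\
&\text{charge}&&w^\varphi\leftarrow w^\varphi\,(1-8\delta\langle g^\varphi_r,f_r\rangle)\quad\text{for every }\varphi\\
&\text{reward}&&w^\varphi\leftarrow w^\varphi\,(1+\text{score})\quad\text{if a segment of $\varphi$ ends at $r$.}
\end{aligned}$$

**Theorem 3.3.** *The prices satisfy (2), we have $\tau_R\le24\lambda$, and every test satisfies*
$$S^\varphi\le\log\frac{6\lambda}{w_0^\varphi}+16\,\delta\,G^\varphi .$$

*Proof.* Assume first that (2) holds in steps $1,\dots,R$. By (4), $\langle g_r^\varphi,f_r\rangle\le1$, so capitals stay positive.

Let $w_s^\varphi$ be the capital used in $\pi_s$. Capital does not increase within a segment. By (6), the reward for a segment $[a,r]$ in a phase $I$ is therefore at most
$$\sum_{s=a}^rw_s^\varphi\langle g_s^\varphi,V_sq_I\rangle .$$
Let $I(s)$ be the phase of $s$. Summing over segments and tests, and using (4) and (6), all rewards add up to at most
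$$\frac1{8\delta}\sum_{s=1}^R\langle\pi_s,V_sq_{I(s)}\rangle\le\frac{R\cdot2\varepsilon\delta}{8\delta}=\frac{\varepsilon R}4 .$$
By (4) and Lemma 3.1, the charges add up to
$$\sum_r\Big(\langle\pi_r,f_r\rangle-\frac\lambda d\|f_r\|_1\Big)\ge\frac{\varepsilon(R-1)}2-3\lambda .$$
They cannot exceed $1+\varepsilon R/4$, so $\varepsilon R\le12\lambda+4+2\varepsilon\le18\lambda$. It follows that $\tau_R\le24\lambda$, and that the total capital never exceeds $1+\varepsilon R/4\le6\lambda$.

This argument applies to the game stopped after any step, because closing the current segments only raises capitals. The next price vector thus has entries at most $\lambda/d+48\delta\lambda\le\lambda$. This proves (2) by induction.

Finally, $1+z\ge2^z$ on $[0,1]$ and $1-z\ge2^{-2z}$ on $[0,1/2]$. The final capital of $\varphi$ is therefore at least $w_0^\varphi\,2^{S^\varphi-16\delta G^\varphi}$, and it is at most $6\lambda$. ∎

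The next lemma converts scores into bounds on the flow.

**Lemma 3.4.** *Let $u\in K$, let $J$ be a union of $P_J$ phases, and consider a test with total score $S$. If $0\le v_r\le\min\{u,g_r\}$ for all $r\in J$, then*
$$\sum_{r\in J}\langle v_r,f_r\rangle\le7(P_J+S).$$

*Proof.* Each segment has score 1 or ends a phase, so $J$ consists of at most $P_J+S$ segments. Consider one of them, $[a,r]$. Step $r$ contributes at most $\|f_r\|_1\le1$. If $r>a$, then by (5) the other steps contribute at most $\langle u,b_{r-1}\rangle+D(a,r-1)\le6$. ∎

## 4. An algorithm for arbitrary monotone norms

Using one test per extreme point of $K$ would make the initial capitals too small. We instead cover the level sets of all $u\in K$ by few sets. These sets may be large, but they avoid the coordinates on which much flow remains, and this keeps their exposure small.

### 4.1. Small families of cuts

The following is the disambiguation theorem of Alon et al. (2021), in the form we need. Their proof is recalled in Appendix A.

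**Lemma 4.1.** *Let $\mathcal B$ be a family of subsets of $[d]$ and $k\ge1$ an integer. There is a family $\mathcal X$ of at most $2^{k\ell^2}$ subsets of $[d]$ with the following property. Let $A\subset[d]$ satisfy $|A\cap B'|\le k$ for all $B'\in\mathcal B$, and let $B\in\mathcal B$. Then some $X\in\mathcal X$ contains $A\setminus B$ and is disjoint from $B$.*

### 4.2. The tests

Assume $\lambda\le\sqrt d$, and set
$$\xi=96\,d^{1/4}\sqrt{\lambda\ell},\qquad\delta=\lambda/\xi\le1/96 .$$
By Theorem 3.3, the number of phases is $P\le25\xi$.

Let $\kappa_0$ be the smallest of $1,2,4,\dots$ with $\kappa_0\ell^2>\xi$. The *levels* are the powers of two with $1\le\kappa<\kappa_0$. There are $O(\ell)$ of them. Put
$$\theta_\kappa=\frac5{\kappa\xi},\qquad h_\kappa=\kappa\ell^2\delta .$$
The *windows* of level $\kappa$ are the blocks of length $h_\kappa$. They are unions of phases. Since $h_\kappa\le\lambda$, their indices $0,\dots,\lfloor24\lambda/h_\kappa\rfloor$ number at most $25\xi/(\kappa\ell^2)$.

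Let $\mathcal B=\{B\subset[d]:N(\mathbf 1_B)\le5/\xi\}$, and let $\mathcal X_\kappa$ be given by Lemma 4.1 with $k=2\kappa$. We use three kinds of tests.

1. **Coordinate tests**, one for each $i\in[d]$. Coordinate $i$ is *light* at step $r$ if its flow during the earlier steps of this test's current segment is less than $2\xi$. It is *heavy* otherwise. The test outputs $e_i/\xi$ when $i$ is light, and $0$ otherwise. We write $H_r$ for the set of heavy coordinates.
2. **The uniform test**, which always outputs $\theta_{\kappa_0}\mathbf 1$.
3. **Cut tests**, one for each level $\kappa$, window index and $X\in\mathcal X_\kappa$. The test outputs $\theta_\kappa\mathbf 1_{X\cap H_r}$ during its window, and $0$ otherwise.

Each kind receives capital $1/3$, split evenly. For cut tests, the split is first over levels, then over windows, then over sets. Theorem 3.3 gives
$$S\le O(\ell)+16\delta G\ \ \text{ for kinds 1 and 2},\qquad S\le O(\kappa\ell^2)+16\delta G\ \ \text{ for kind 3}. \tag{7}$$

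### 4.3. The guarantee

**Theorem 4.2.** *If $\log n\le\sqrt d$, the algorithm of Section 3.3 with these tests guarantees $\mathrm{ALG}=O(\xi\ell)$ in the restricted game. Consequently, for all $d$ and $n$,*
$$\rho(d,n)=O\big(d^{1/4}\sqrt{\log n}\,\log^{3/2}d\big).$$

*Remark 4.3.* For $n$ polynomial in $d$, the ratio is of order $d^{1/4}\log^2d$. When $\log n\le\sqrt d$, the additive term does not depend on $T$.

*Proof.* The second claim follows from the first by Proposition 2.4 when $\lambda\le\sqrt d$, and from Proposition 2.5 otherwise. For the first claim we use (3), and split $\sum_rf_r=F^{\rm light}+F^{\rm heavy}$, where $F^{\rm heavy}=\sum_rf_r\mathbf 1_{H_r}$.

*Light flow.* Consider the test of coordinate $i$, for which $F^{\rm light}(i)=\xi G$. Each segment contributes at most $(2\xi+1)/\xi\le3$ to $G$. A segment with score less than 1 ends at the last step $r$ of a phase. By (5), it contributes at most its score plus $b_r(i)/\xi$.

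Let $\bar b$ be the sum of $b_r$ over the last steps of all phases. Then $G\le3S+\bar b(i)/\xi$. Using (7) and $48\delta\le1/2$, we get $\xi G\le O(\xi\ell)+2\bar b(i)$. Since $N(\mathbf 1)\le1$,
$$N(F^{\rm light})\le O(\xi\ell)+10P=O(\xi\ell).$$

*Decomposition of the heavy flow.* Fix $u\in K$. Suppose that $i$ is heavy at step $r$, in a segment of its test which started at $a$. The exposure over $[a,r-1]$ is at least 2, while $D(a,r-1)<1$. By (5), $b_{r-1}(i)\ge\xi$, and hence $u(i)\le5/\xi=\theta_1$. The support of $F^{\rm heavy}$ is therefore covered by the sets
$$A_*=\{i:u(i)\le\theta_{\kappa_0}\}\quad\text{and}\quad A_\kappa=\{i:\theta_\kappa/2<u(i)\le\theta_\kappa\}\ \text{ for the levels }\kappa.$$
We bound the contribution of each to $\langle u,F^{\rm heavy}\rangle$.

*The set $A_*$.* We have $\theta_{\kappa_0}\le5\ell^2/\xi^2$. By Lemma 3.1, the uniform test satisfies
$$\delta G\le3d\,\delta\,\theta_{\kappa_0}\le15\,d\lambda\ell^2/\xi^3=O(\xi).$$
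By (7) and Lemma 3.4 with $v_r=u\mathbf 1_{A_*}$, the contribution of $A_*$ is $O(\xi+\ell)$.

*The set $A_\kappa$.* For every $B'\in\mathcal B$, we have $|A_\kappa\cap B'|\,\theta_\kappa/2\le\langle u,\mathbf 1_{B'}\rangle\le5/\xi$. Thus $|A_\kappa\cap B'|\le2\kappa$.

Fix a window $W$ of level $\kappa$, with last step $r$. Let $F_W=\sum_{s\in W}f_s$ and $Z_W=\sum_{s\in W}z_{s,r}$. By (4), (5) and (6),
$$F_W\le b_r+Z_W,\qquad\|Z_W\|_1\le\frac{2h_\kappa}\varepsilon\cdot\frac{2\varepsilon d}\lambda\cdot h_\kappa=\frac{4h_\kappa^2d}\lambda .$$
Define
$$B=\{i:\ F_W(i)\ge2\xi\ \text{ and }\ b_r(i)\ge F_W(i)/2\}.$$
Then $\xi\mathbf 1_B\le b_r$, so $B\in\mathcal B$. Choose $X\in\mathcal X_\kappa$ containing $A_\kappa\setminus B$ and disjoint from $B$.

If $i\in X$ is heavy at some step of $W$, then $F_W(i)\ge2\xi$, because its segment lies in $W$. Since $i\notin B$, this forces $b_r(i)<F_W(i)/2$, and so $F_W(i)\le2Z_W(i)$. The cut test of $(\kappa,W,X)$ therefore satisfies
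$$\delta G\le2\delta\,\theta_\kappa\|Z_W\|_1\le40\,\kappa\ell^2\cdot\frac{d\lambda^2\ell^2}{\xi^4}\le\kappa\ell^2 .$$
This is the inequality that determines $\xi$. By (7), the score of this test is $O(\kappa\ell^2)$.

Apply Lemma 3.4 to this test, with $J=W$ and $v_s=u\mathbf 1_{(A_\kappa\setminus B)\cap H_s}$. The heavy flow on $A_\kappa\setminus B$ during $W$ contributes at most $7P_W+O(\kappa\ell^2)$. The flow on $B$ during $W$ contributes at most $\langle u,2b_r\rangle\le10$. Summing over the at most $25\xi/(\kappa\ell^2)$ windows, the contribution of $A_\kappa$ is at most $7P+O(\xi)=O(\xi)$.

Summing over the $O(\ell)$ levels and maximizing over $u\in K$ gives $N(F^{\rm heavy})=O(\xi\ell)$. ∎

## 5. Lower bounds

### 5.1. Hard instances

**Definition 5.1.** An *$(a,b)$-instance* with $M$ slots consists of a random secret $\sigma$ with finite range, a filtration $(\mathcal F_t)_{t\le M}$, $\mathcal F_t$-measurable matrices $C_t(\sigma)\in\{0,1\}^{d\times n}$, a set $A(\sigma)\subset[d]$ and a mixture $x(\sigma)\in\Delta_n$, such that:

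1. $\mathbb E\big[\langle\mathbf 1_{A(\sigma)},C_t(\sigma)e_j\rangle\mid\mathcal F_t\big]=a/M$ for all $t$ and $j$;
2. $\sum_t\langle\mathbf 1_{A(\sigma')},C_t(\sigma)x(\sigma)\rangle\le b$ for all secrets $\sigma,\sigma'$.

**Lemma 5.2.** *If an $(a,b)$-instance exists, then $\rho(d,n)\ge a/b$.*

*Proof.* Consider the monotone norm
$$N(x)=\max\Big\{\max_{\sigma}\sum_{i\in A(\sigma)}|x(i)|,\ \frac bM\|x\|_\infty\Big\}.$$
For $T$ a multiple of $M$, draw $\sigma$ and repeat each $C_t(\sigma)$ for $T/M$ rounds. By property 2, $\mathrm{OPT}\le bT/M$. Given its internal randomness, the learner's choices in slot $t$ are $\mathcal F_t$-measurable. By property 1, $\mathbb E[\mathrm{ALG}]\ge aT/M$. Let $T\to\infty$. ∎

### 5.2. Few actions

In the first construction, each slot disqualifies one random action. Coordinates are assigned by a random labelling of the tree of histories, in the manner of tree codes (Schulman, 1996).

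**Proposition 5.3.** *For every integer $m\ge1$, there is an instance with $2m$ actions, dimension at most $4m^4\log(2m)$, and $a/b=m/14$.*

*Proof.* Let $k=\lceil m\log(2m)\rceil$. There are $m$ slots, and the secret $\sigma$ is uniform in $[2m]^m$. The field $\mathcal F_t$ is generated by the prefix $\sigma_{<t}$.

For each $i\in[k]$ and each possible prefix, draw a label $y(i,\sigma_{<t})\in[m]$ independently and uniformly. Fix $\sigma\ne\sigma'$, which first differ at $t_0$. The number of pairs $(t,i)$ with $t>t_0$ and $y(i,\sigma_{<t})=y(i,\sigma'_{<t})$ is binomial with mean at most $k$. It exceeds $6k$ with probability at most $(e/6)^{6k}\le2^{-6k}$. There are at most $(2m)^{2m}\le2^{2k}$ pairs of secrets. We can therefore fix a labelling for which this number is always at most $6k$.

The coordinates form the set $[m]\times[k]\times[m]\times[2m]$. Define
$$C_t(\sigma)e_j=\sum_{i\in[k]}e_{(t,\,i,\,y(i,\sigma_{<t}),\,j)},\qquad A(\sigma)=\big\{(t,i,y(i,\sigma_{<t}),\sigma_t):t\in[m],\ i\in[k]\big\}.$$
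The pairing in property 1 equals $k$ if $\sigma_t=j$, and $0$ otherwise. Hence $a=k/2$.

Let $x(\sigma)$ be uniform on the actions outside $\{\sigma_1,\dots,\sigma_m\}$. There are at least $m$ of them, so each coordinate receives cost at most $1/m$. The cost on $A(\sigma)$ is zero. For $\sigma'\ne\sigma$, we count the coordinates of $A(\sigma')$ which receive some cost. There are none in slots $t<t_0$, at most $k$ in slot $t_0$, and at most $6k$ afterwards. Hence $b=7k/m$. ∎

Taking $m=\lfloor\min\{n/2,\ (d/4\ell)^{1/4}\}\rfloor$ proves the last bound of Theorem 2.2. If $m=0$, that bound follows from $\rho\ge1$.

### 5.3. Many actions

To obtain the factor $\sqrt{\log n}$, we run many copies of the previous instance inside an outer one. The outer instance uses polynomial designs (Nisan and Wigderson, 1994). Amplification of online lower bounds by substitution appears in Bartal, Fiat and Leonardi (1996).

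**Lemma 5.4.** *Let $s\ge1$ be an integer, $Q=2^{s^2}$ and $M=Q^s$. There is an $(M/Q,Q^2)$-instance with $M$ slots, dimension $M^2$ and at most $4^M$ actions, in which each slot has its own set of coordinates.*

*Proof.* Let $\gamma=2^s$. The slots are the leaves, from left to right, of the complete $\gamma$-ary tree of depth $s^2$. The secret $\sigma$ assigns independent fair bits to the fewer than $2M$ non-root nodes. Let $\sigma[t]\in\{0,1\}^{s^2}$ list the bits on the path to leaf $t$. The field $\mathcal F_t$ is generated by the bits of the nodes all of whose leaves strictly precede $t$. Thus $\sigma[t]$ is independent of $\mathcal F_t$.

Let $\mathbb F$ be the field with $Q=\gamma^s$ elements. Write a leaf as $t=(t_1,\dots,t_s)\in\mathbb F^s$, where $(t_1,\dots,t_k)$ names its ancestor at depth $ks$.

The *memory* of a node $v$ lists the bits of the left siblings of $v$ and of the left siblings of its ancestors. It has fewer than $\gamma s^2$ bits. For each $v$, we can thus encode it injectively as a polynomial $P_v^\sigma$ over $\mathbb F$ of degree less than $\gamma$. The label
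$$y^\sigma(t)=\big(P^\sigma_{(t_1,\dots,t_k)}(t_{k+1})\big)_{1\le k<s}$$
is $\mathcal F_t$-measurable.

The coordinates form the set $\mathbb F^s\times\mathbb F^{s-1}\times\{0,1\}^{s^2}$, of size $M^2$. The actions are all bit assignments $\omega$ to the non-root nodes. Define
$$C_t(\sigma)e_\omega=e_{(t,\,y^\sigma(t),\,\omega[t])},\qquad A(\sigma)=\{(t,y^\sigma(t),\sigma[t]):t\in\mathbb F^s\}.$$
Property 1 holds with $a=M/Q$. Let $x(\sigma)$ be the point mass at $\omega=1-\sigma$.

Fix $\sigma$ and $\sigma'$. Call a node *opposed* if they differ at every non-root node of its path, including itself. The sum in property 2 counts the opposed leaves with $y^\sigma(t)=y^{\sigma'}(t)$.

Let $v$ and $v'$ be opposed nodes of equal depth, with $v$ to the left of $v'$. Where their paths separate, the node on the path of $v$ is a left sibling of the node on the path of $v'$. Its bit belongs to the memory of $v'$, so $P^\sigma_{v'}\ne P^{\sigma'}_{v'}$. At each depth, only the leftmost opposed node can therefore have equal polynomials.

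Let $c_k$ count the opposed nodes of depth $ks$ for which the first $k-1$ label entries agree. Distinct polynomials agree on at most $\gamma-1$ points. Hence $c_1\le Q$ and $c_{k+1}\le Q+(\gamma-1)c_k$. By induction, $c_s\le Q\gamma^{s-1}\le Q^2$. ∎

**Proposition 5.5.** *With $M$ and $Q$ as above and $m\ge1$, there is an instance with at most $(8m)^M$ actions, dimension at most $4M^2m^4\log(2m)$, and $a/b=Mm/(14Q^3)$.*

*Proof.* Take the instance of Lemma 5.4, and let $E_t$ be the set of coordinates of slot $t$. Attach to each slot an independent copy of the instance of Proposition 5.3, with secret $\sigma^t$. We mark the data of the copies with tildes.

The new slots are the pairs $(t,t')$ in lexicographic order. The field at $(t,t')$ is generated by $\mathcal F_t$, by $\sigma^1,\dots,\sigma^{t-1}$, and by the field $\tilde{\mathcal F}_{t'}$ of copy $t$. An action is a tuple $(\omega,j_1,\dots,j_M)$. Its cost in slot $(t,t')$ is
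$$C_t(\sigma)e_\omega\otimes\tilde C_{t'}(\sigma^t)e_{j_t}.$$
The new set is $\bigcup_t(A(\sigma)\cap E_t)\times\tilde A(\sigma^t)$. The new mixture is the product of $x(\sigma)$ and the $\tilde x(\sigma^t)$.

In each slot, the pairings of Definition 5.1 are products of an outer and an inner pairing. By independence, the values of $a$ multiply. Summing over $t'$ and then over $t$ shows that the values of $b$ multiply. ∎

*Proof of the first lower bound of Theorem 2.2.* Let $\mu=\min\{\lambda,\sqrt d\}/(2\ell)$. If $\mu<2$, then $\psi=O(\sqrt\ell\,\min\{n,d^{1/4}\})$, and Section 5.2 suffices.

Otherwise, take the largest $s$ with $M=2^{s^3}\le\mu$, and let $m=\lfloor(d/(4\ell M^2))^{1/4}\rfloor$. Then $1\le m\le d^{1/4}$, so $\log(2m)\le\ell$ and $\log(8m)\le2\ell$. The instance of Proposition 5.5 thus has at most $n$ actions and dimension at most $d$. Since $M\ge2^{-7s^2}\mu$ and $s^3\le\log d$,
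$$\rho(d,n)\ge\frac{Mm}{14Q^3}\ge\frac{\sqrt M}{28\,Q^3}\Big(\frac d{4\ell}\Big)^{1/4}\ge2^{-O((\log d)^{2/3})}\,d^{1/4}\sqrt{\min\{\lambda,\sqrt d\}}.\qquad∎$$

## Appendix A. Postponed proofs

### A.1. Proof of Proposition 2.3

Rescale so that $\mathbf 1$ maximizes $\sum_i\ln x(i)$ on $\{x\ge0:N(x)\le1\}$. Monotonicity gives $N(x)\le\|x\|_\infty$. First-order optimality gives $\|x\|_1\le d$ on this set.

Given $x\ge0$, let $u$ be a functional of dual norm 1 with $\langle u,x\rangle=N(x)$. For $y\ge0$, we have $\langle u_+,y\rangle=\langle u,y\mathbf 1_{\{u>0\}}\rangle\le N(y)$. Thus $u_+\in K$, and it attains $N(x)$. Finally, every $u\in K$ has $\|u\|_1\le N(\mathbf 1)\le1$. ∎

### A.2. Proof of Proposition 2.4

Let $c_0$ bound the rescaled cost entries, and let $B_k=2^kc_0/\iota$. In stage $k\ge0$, run a fresh copy of the algorithm on costs divided by $B_k$. The stage ends with the first round after which the optimum of the stage exceeds $B_k$.

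The cost of the stage has norm at most $\alpha B_k+c_0\le(\alpha+1)B_k$. If stage $k\ge1$ begins, then $\mathrm{OPT}>B_k/2$. Summing the geometric series gives the claim, with $\beta=2(\alpha+1)B_0$. ∎

### A.3. Proof of Proposition 2.5

Let $E(x)^2=\sum_iN(e_i)x(i)^2$. Every $u\in K$ has $u(i)\le N(e_i)$ and $\|u\|_1\le1$, so Cauchy–Schwarz gives $N(x)\le E(x)$ for $x\ge0$. Conversely, $E(x)^2\le N(x)\|x\|_1\le dN(x)^2$. Kesselheim and Singla (2020, Main Result 1) give an $O(1)$-competitive algorithm for the $\ell_2$ norm, and hence for $E$ after rescaling. This proves the bound $O(\sqrt d)$.

In the restricted game, some action has $x^*(j)\ge1/n$, so its cumulative cost has norm at most $n$. Play uniformly among the actions whose cumulative cost so far has norm at most $n$. While in use, each action accumulates a cost of norm at most $n+1$. The action used for the $k$-th longest time always has probability at most $1/k$. Thus $\mathrm{ALG}\le(n+1)(1+\ln n)$, and Proposition 2.4 applies. ∎

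### A.4. Proof of Lemma 4.1

Let $\mathcal H_0$ be the family of all pairs $(A\setminus B,B)$, with $A$ and $B$ as in the statement. A subfamily $\mathcal H$ *shatters* $Y$ if, for every $Y'\subset Y$, some $(U,B)\in\mathcal H$ has $Y'\subset U$ and $Y\setminus Y'\subset B$. Let $\mathrm{sh}(\mathcal H)$ count the shattered sets. It is at least 1 when $\mathcal H$ is nonempty. A shattered set lies in some $A\cap B'$, so $\mathrm{sh}(\mathcal H_0)\le(d+1)^k\le2^{k\ell}$.

For $i\in[d]$, let $\mathcal H^1$ and $\mathcal H^0$ consist of the pairs of $\mathcal H$ with $i\in U$ and $i\in B$, respectively. Neither shatters a set containing $i$. If both shatter $Y$, then $\mathcal H$ shatters $Y\cup\{i\}$. Hence $\mathrm{sh}(\mathcal H)\ge\mathrm{sh}(\mathcal H^0)+\mathrm{sh}(\mathcal H^1)$.

Given a target pair, start from $\mathcal H=\mathcal H_0$ and scan $i=1,\dots,d$. Give $i$ the bit whose subfamily has the larger count, with ties resolved to 0. If the target belongs to the other subfamily, flip the bit and replace $\mathcal H$ by that subfamily. The set $X$ of coordinates with bit 1 then separates the target as required.

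Each flip at least halves the count and retains the target, so there are at most $k\ell$ flips. Their positions determine $X$. There are thus at most $(d+1)^{k\ell}\le2^{k\ell^2}$ possible sets. ∎

## Appendix B. Bandit feedback

Suppose that the cost sequence is fixed in advance, and that the learner draws a single action $j_t$, incurring and observing only $C_te_{j_t}$.

**Proposition B.1.** *Theorem 2.2 holds in this model.*

*Proof.* The lower bounds carry over, since the learner is weaker. For the upper bound, take a deterministic $\alpha$-competitive full-information algorithm with additive term $O(\sqrt T)$. Here and below, constants may depend on $N$, $d$ and $n$. Every algorithm above qualifies, including that of Kesselheim and Singla run with Hedge.

Let $\chi=T^{-1/4}$, and let $x_t$ be the algorithm's output. With probability $\chi$, draw $j_t$ uniformly and set $\hat C_t=\frac n\chi C_te_{j_t}e_{j_t}^\top$. Otherwise, draw $j_t\sim x_t$ and set $\hat C_t=0$. Feed $\frac\chi n\hat C_t$ to the algorithm. Then
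$$N\Big(\sum_t\hat C_tx_t\Big)\le\alpha N\Big(\sum_t\hat C_tx^*\Big)+O(\sqrt T/\chi).$$
The matrices $\hat C_t-C_t$ are martingale differences whose entries have variance at most $n/\chi$. Replacing $\hat C_t$ by $C_t$ on both sides therefore costs $O(\sqrt{T/\chi})$ in expectation. The realized cost differs from $\sum_tC_tx_t$ by $O(\chi T+\sqrt T)$ in expected norm. The total additive term is $O(T^{3/4})=o(T)$. ∎
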